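\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cW}{{\mathcal W}}
\newcommand{\WMG}{\textsf{WMG}\xspace}
\newcommand{\SSI}{\textsc{SSI}\xspace}
\newcommand{\Dim}{\textsc{Dim}}
\newcommand{\Codim}{\textsc{Codim}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dic}{dic}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title{Strong $\Sigma_2^p$-completeness of the dimension\\ and codimension of simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the complexity of deciding whether an intersection (union) of a fixed number of weighted majority games can be rewritten as an intersection or a union of $k$ such games. For every fixed $k\ge2$ all nontrivial cases are $\Sigma_2^p$-complete, even for complete games whose given weights are written in unary. For $k=1$ and unary weights, polynomial time suffices. We also construct intersections of two games with polynomial weights that are weighted, but only with exponential weights, and complete games with $O(\log cd)$ players of any prescribed dimension $d\ge2$ and codimension $c\ge2$.

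\medskip

\noindent
\textbf{Keywords:} Simple games, Dimension, Codimension, Small weights, Polynomial hierarchy\\
\textbf{MSC:} 91B12, 91A12, 68Q17
\end{abstract}

\section{Introduction and preliminaries}

We study how hard it is to compute the dimension and the codimension of a simple game that is given by a bounded number of weighted majority games with small weights. Dimension is treated in the book of Taylor and Zwicker~\cite{TaZw99}, and codimension is due to Freixas and Marciniak~\cite{FM10}.

A \emph{simple game} $\Gamma=(N,\cW)$ consists of a set $N$ of $n$ \emph{players} and a family $\cW$ of \emph{winning coalitions} that is closed under supersets and contains $N$ but not $\emptyset$. The other coalitions are \emph{losing}. A coalition wins in the \emph{dual} $\Gamma^*$ when its complement loses in $\Gamma$. Player $i$ is \emph{at least as desirable} as $j$ if a winning coalition that contains $j$ but not $i$ always stays winning when $i$ replaces $j$. The game is \emph{complete} if any two players are comparable in this sense.

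We write $w(S)=\sum_{i\in S}w(i)$, also for vector-valued $w$. The \emph{weighted majority game} (\WMG) $[q;w]$, where $w\ge0$, is the game in which $S$ wins iff $w(S)\ge q$. The \emph{dimension} $\dim(\Gamma)$ is the minimum number of \WMG{}s with intersection $\Gamma$, and the \emph{codimension} $\codim(\Gamma)$ is the minimum number with union $\Gamma$.

For fixed $d_1$ and $d_2$ we consider two problems. The input is a game $\Gamma$, given as the intersection of $d_1$ \WMG{}s with integer weights and quotas. The problem $\Dim(d_1,d_2)$ asks whether $\dim(\Gamma)\le d_2$, and $\Codim(d_1,d_2)$ asks whether $\codim(\Gamma)\le d_2$. We always exclude the trivial cases, so $d_1\ge2$, and $d_2<d_1$ for $\Dim$. By Lemma~\ref{lem:dual} below, giving $\Gamma$ as a union leads to the same two problems.

De\u{\i}neko and Woeginger~\cite{DeWo06} proved that $\Dim(d_1,d_2)$ is NP-hard. Kurz, Molinero, Olsen and Serna~\cite{KMOS16} gave another reduction and stated NP-hardness for $\Codim(d_1,d_2)$ as well. These reductions start from Subset Sum and need large weights. Elkind \emph{et al.}~\cite{EGGW08} obtained hardness results with weights $0$ and $1$, but for an unbounded number of games. When the number of games is fixed and the weights are polynomial, they test equivalence, and hence whether a given game can be dropped, in polynomial time. The dimension problem is known to lie in $\Sigma_2^p$~\cite{Wo21,LMS26}. Thus two questions remained: whether the problems are harder than NP, and whether they have pseudo-polynomial algorithms. The following table answers both (Propositions~\ref{prop:main} and~\ref{prop:one}). It holds for $\Dim(d_1,d_2)$ and for $\Codim(d_1,d_2)$.

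\begin{center}
\begin{tabular}{l|cc}
 & $d_2=1$ & $d_2\ge2$\\ \hline
input in binary & coNP-complete & $\Sigma_2^p$-complete\\
input in unary & in P & $\Sigma_2^p$-complete
\end{tabular}
\end{center}

The main result is the lower right entry; the left column follows from standard arguments. Hardness is possible with a unary input because the $d_2$ games we look for may need exponential weights (Example~\ref{ex:weights}). Our construction also yields complete games with any dimension $d\ge2$ and any codimension $c\ge2$ (Example~\ref{ex:pairs}). Games with both values prescribed were asked for in~\cite{KMOS16}. Complete games with small codimension and exponential dimension were already known~\cite{OS17,Ku20}.

We collect three lemmas for Section~\ref{sec:com}. The first is well known; see~\cite{FM10,KMOS16}.

\begin{lemma}\label{lem:dual}
For integer $q$ and $w$, the dual of $[q;w]$ is $[w(N)-q+1;w]$. Duality exchanges unions and intersections and preserves completeness. In particular, $\dim(\Gamma^*)=\codim(\Gamma)$.
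\end{lemma}

An instance $I=(a_1,\dots,a_m;b_1,b_2)$ of \emph{Subset Sum Interval} (\SSI) consists of positive integers written in binary, with $b_1\le b_2$. The question is whether some integer $b\in[b_1,b_2]$ is \emph{not} a subset sum of $a_1,\dots,a_m$. Its hardness is due to Eggermont and Woeginger~\cite{EW13}. We include a short proof of the form we need.

\begin{lemma}\label{lem:ssi}
\SSI is $\Sigma_2^p$-hard, even if $2b_1>a_1+\dots+a_m$.
\end{lemma}
\begin{proof}
For a 3-CNF formula $\psi(x,y)$ with $x\in\{0,1\}^r$, it is $\Sigma_2^p$-hard to decide whether some $x$ makes $\psi(x,\cdot)$ unsatisfiable~\cite{St76}. The textbook reduction from 3-SAT to Subset Sum produces a target $b_0$, one number per literal, and some slack numbers. Every subset with sum $b_0$ picks one literal per variable, and the assignments that arise are exactly the satisfying ones.

Multiply all numbers by $2^r$ and add $2^{i-1}$ to the number of the literal $x_i$. The additions total less than $2^r$, so $2^rb_0+\sum_i x_i2^{i-1}$ is a subset sum iff $\psi(x,\cdot)$ is satisfiable. Take $b_1=2^rb_0$ and $b_2=b_1+2^r-1$. Finally, append a number larger than the sum of all the others and add it to $b_1$ and $b_2$. This preserves the answer and gives the extra condition.
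\end{proof}

As in the reduction of~\cite{KMOS16}, our games are decided by one dominant weight vector, except on the coalitions that meet its quota exactly. We organize these ties as follows.

A \emph{scheme} consists of a finite set $V$, a nonzero \emph{address} $\lambda(e)\in\mathbb Z_{\ge0}^r$ for each $e\in V$, and at least two \emph{tests}. A test $g$ has a \emph{target} $\tau_g$, a nonempty \emph{domain} $D_g=\{S\subseteq V:\lambda(S)=\tau_g\}$, and a family $P_g\subseteq D_g$ of \emph{accepted} sets. The other sets in $D_g$ are \emph{rejected}. Different tests have different targets.

For $w\in\mathbb R^V$, a \emph{$w$-cut} of $g$ is a family $\{S\in D_g:w(S)\ge t\}$ with $t\in\mathbb R$. Note that $\emptyset$ and $D_g$ are $w$-cuts for every $w$, and that strict inequalities also define cuts. Vectors $w^1,\dots,w^k$ \emph{cover} (\emph{enclose}) the scheme if every $P_g$ is the union (intersection) of one $w^j$-cut for each $j$. The thresholds may depend on the test, but the vectors may not.

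Let $B$ be one more than the largest entry of $\lambda(V)$. Put $H=B^r$ and $\langle x\rangle=\sum_{j=1}^r x_jB^{j-1}$. The \emph{game of the scheme} has as players the elements of $V$ and the tests. Set
\[
 L(e)=\langle\lambda(e)\rangle\quad(e\in V),\qquad L(g)=2H-\langle\tau_g\rangle\quad(g\text{ a test}).
\]
A coalition $X$ wins iff $L(X)>2H$, or $X=S\cup\{g\}$ for a test $g$ and some $S\in P_g$.

\begin{lemma}\label{lem:scheme}
The game $\Gamma$ of a scheme is a simple game with the following properties.
\begin{enumerate}
\item[(a)] If $\Gamma$ is the union (intersection) of $k$ \WMG{}s, then their weight vectors, restricted to $V$, cover (enclose) the scheme.
\item[(b)] If $k$ vectors cover (enclose) the scheme, then $\Gamma$ is the union (intersection) of $k$ \WMG{}s. For integer vectors, these have integer weights and quotas bounded by a polynomial in $n$, $H$ and the largest absolute entry.
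\item[(c)] If any two elements with the same address can be exchanged without changing any $P_g$, then $\Gamma$ is complete.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $L(V)<H<L(g)\le2H$, and $L(S)$ determines $\lambda(S)$ for $S\subseteq V$. Hence the coalitions with $L(X)=2H$ are exactly the sets $S\cup\{g\}$ with $S\in D_g$. As $L$ is a positive integer vector and there are at least two tests, $\Gamma$ is a simple game.

For (a), note that $S\cup\{g\}$ wins in $[q;w]$ iff $w(S)\ge q-w(g)$.

For (b), let $w$ be one of the vectors and let $t_g$ be its threshold in test $g$. Put $w(g)=-t_g$ and take an integer $M>\sum_{i\in N}|w(i)|$. The game $[2HM;\,ML+w]$ has positive weights and agrees with $\Gamma$ whenever $L(X)\ne2H$. For $S\in D_g$, the coalition $S\cup\{g\}$ wins in it iff $w(S)\ge t_g$. So the $k$ games obtained in this way represent $\Gamma$. If $w$ is an integer vector, we may take integers $t_g$ with $|t_g|\le1+\sum_{e\in V}|w(e)|$, which gives the bound.

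For (c), a player with larger $L$ is at least as desirable as one with smaller $L$. Two players have equal $L$ only if they are elements of $V$ with the same address.
\end{proof}

Most of our tests will evaluate Boolean functions. A \emph{variable} $v$ consists of three elements $(v,1),(v,2),(v,3)$ of $V$, where $(v,j)$ has address $j\mu(v)$ for some vector $\mu(v)$. The two subsets
\[
 v^+=\{(v,3)\},\qquad v^-=\{(v,1),(v,2)\}
\]
have the same address $3\mu(v)$. For a set $G$ of variables and $s\in\{\pm1\}^G$, let $S(s)=\bigcup_{v\in G}v^{s_v}$. A \emph{Boolean test on $G$} has target $3\mu(G)$, and its domain consists of exactly the sets $S(s)$.

The \emph{slope} of $w\in\mathbb R^V$ is the vector $f$ with $f_v=\frac12\big(w(v^+)-w(v^-)\big)$. Then
\begin{equation}\label{eq:slope}
 w(S(s))=\tfrac12\sum_{v\in G}\big(w(v^+)+w(v^-)\big)+f\cdot s,
 \qquad\text{where } f\cdot s=\sum_{v\in G}f_vs_v .
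\end{equation}
Conversely, any $f$ is the slope of the vector $\hat f$ that equals $2f_v$ on each $(v,3)$ and $0$ elsewhere. We say that $f$ \emph{realizes} a Boolean function $\varphi$ on $\{\pm1\}^G$ if, for some $t$, $\varphi(s)$ is true exactly when $f\cdot s\ge t$. To \emph{flip} $v$ in a set means to replace $v^+$ by $v^-$ or vice versa. We will often use the following \emph{flip rule}: if a $w$-cut contains a set that includes $v^{+}$ (respectively $v^-$), but not the set with $v$ flipped, then $f_v>0$ (respectively $f_v<0$).

To keep $H$ small we use power sums, as in the codes of Graham and Sloane~\cite{GS80}. Number the variables $1,2,\dots$ and put $\pi(v)=(1,i,i^2,\dots,i^R)$, where $i$ is the number of $v$. By Newton's identities, a multiset of at most $R$ numbers is determined by its size and its first $R$ power sums. So for $3|G|\le R$ and integers $n_v\ge0$,
\begin{equation}\label{eq:newton}
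 \sum_v n_v\pi(v)=3\pi(G)\quad\Longrightarrow\quad n_v=3\text{ for }v\in G,\text{ and }n_v=0\text{ for }v\notin G.
\end{equation}
The only subsets of $\{1,2,3\}$ with sum $3$ are $\{3\}$ and $\{1,2\}$. Hence, if $V$ consists of variables and $\mu=\pi$, the target $3\pi(G)$ defines a Boolean test on $G$.

\section{Computational complexity with small weights}\label{sec:com}

We begin with two examples. The first shows that dimension and codimension are independent, apart from the fact that both equal $1$ as soon as one does. Its lower bound uses isolated points, as do the games built from codes in~\cite{OKM16}.

\begin{example}\label{ex:pairs}
\emph{For all $c,d\ge2$ there is a complete game with dimension $d$, codimension $c$, and $6\lceil\log_2c\rceil+6\lceil\log_2d\rceil+2$ players.}

Take two Boolean tests on disjoint sets of variables, where the $\mu(v)$ are distinct unit vectors. The first has $2\lceil\log_2c\rceil$ variables, read as two binary numbers $x,x'$ of equal length, and accepts iff $x+x'=c-1$. It accepts exactly $c$ sets, and they form an intersection of two cuts. Every flip turns an accepted set into a rejected one. By the flip rule, a cut that contains $S(s)$ and no rejected set has a slope with sign pattern $s$, so it contains no other accepted set. On the other hand, $\{S(s)\}$ is an $\hat s$-cut. Thus the accepted family is a union of $c$ cuts and of no fewer.

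The second test has $2\lceil\log_2d\rceil$ variables and accepts iff $x+x'\ne d-1$. Complements of cuts are cuts, so its accepted family is a union of two cuts, and an intersection of $d$ cuts and of no fewer. Vectors can be chosen independently on the two sets of variables, and all addresses are distinct. The claim now follows from Lemma~\ref{lem:scheme}. The number of players is optimal up to a constant factor, since dimension and codimension never exceed $2^n$.
\end{example}

The second example rests on the fact that two small vectors can each pass a part of the tests, while a single vector that passes all of them has to do arithmetic. A \emph{system} is a list of inequalities of the forms
\[
 f_x>f_v+f_{v'}\qquad\text{and}\qquad f_x<f_v+f_{v'},
\]
where $v=v'$ is allowed. Its \emph{solutions} are required to be positive.

With $O(\log\nu)$ auxiliary variables and inequalities, a system can express $f_x>\nu f_u$ for any integer $\nu\ge2$. For $\nu=2$ this is immediate. For even $\nu>2$, take a new variable $v$, require $f_x>f_v+f_v$, and express $f_v>(\nu/2)f_u$ recursively. For odd $\nu$, require $f_x>f_v+f_u$ and $f_v>(\nu-1)f_u$. Reversing all the signs $>$ expresses $f_x<\nu f_u$. In both cases, positive values $f_x,f_u$ extend to a solution iff they satisfy the expressed inequality.

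\begin{lemma}\label{lem:local}
From a system one can compute in polynomial time linearly many new variables, a list $\Phi$ of linearly many nonconstant Boolean functions, and two vectors $\alpha,\beta$ with entries in $\{0,1,2,3\}$, such that:
\begin{enumerate}
\item[(a)] the functions are defined on pairwise different sets of at most three variables, and each set contains at most one variable of the system;
\item[(b)] each function is realized by $\alpha$ or by $\beta$;
\item[(c)] a vector on the variables of the system is a solution iff it extends to a vector that realizes all of $\Phi$. The extension can be taken positive.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le j\le2$, let $\dic(v;v_1,\dots,v_j)$ be the function of the listed variables that is true iff $s_v=+1$. It is realized by $f$ iff $f_v>\sum_i|f_{v_i}|$. Let $\maj(p,p',p'')$ be the majority function. Its false points are the negatives of its true points, so $f$ realizes it iff $f\cdot s>0$ at all true points. This means that $f_p,f_{p'},f_{p''}$ satisfy the three strict triangle inequalities.

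Put $\dic(v)$ into $\Phi$ for every variable $v$ of the system. For each inequality take three new variables $p,p',p''$ and add the four functions in its row:
\[
\begin{array}{c|ccc|c}
 f_x>f_v+f_{v'} & \dic(x;p) & \dic(p';v) & \dic(p'';v') & \dic(p;p',p'')\\[2pt]
 f_x<f_v+f_{v'} & \dic(p;x) & \dic(v;p') & \dic(v';p'') & \maj(p,p',p'')
\end{array}
\]
Clearly (a) holds.

Let $\alpha=0$ and $\beta=2$ on the variables of the system. On $(p,p',p'')$, let $\alpha=(3,1,1)$ and $\beta=(1,3,3)$ in the first row, and $\alpha=(1,1,1)$ and $\beta=(3,1,1)$ in the second. Then $\alpha$ realizes the functions in the last column and $\beta$ realizes all the others. This proves (b).

If $f$ realizes $\Phi$, then it is positive on the variables of the system. The first row gives $f_x>f_p>f_{p'}+f_{p''}>f_v+f_{v'}$, and the second gives the reversed chain. Conversely, extend a solution by letting $(f_p,f_{p'},f_{p''})$ be
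\[
 (f_x-\varepsilon,\ f_v+\varepsilon,\ f_{v'}+\varepsilon)
 \quad\text{or}\quad
 (f_v+f_{v'}-3\varepsilon,\ f_v-\varepsilon,\ f_{v'}-\varepsilon)
\]
in the first or second row, respectively. For small $\varepsilon>0$ this vector is positive and realizes $\Phi$.
\end{proof}

\begin{example}\label{ex:weights}
\emph{For every $m\ge1$ there is a weighted game with $O(m)$ players that is both an intersection and a union of two \WMG{}s with integer weights $m^{O(1)}$, but whose integer representations as a single \WMG all have a weight larger than $2^m$.}

Apply Lemma~\ref{lem:local} to a system that expresses $f_x>2^mf_u$. Take $\mu=\pi$ with $R=9$, and one Boolean test for each function in $\Phi$, accepting its true points. Then $H$ is polynomial in $m$. Every accepted family is an $\hat\alpha$-cut or a $\hat\beta$-cut, so $\hat\alpha,\hat\beta$ both cover and enclose the scheme. This gives the two small representations. The system has a solution, so a single vector covers the scheme and the game is weighted. Finally, let $[q;w]$ be an integer representation. The slope $f$ of $w$ realizes $\Phi$, so $2f_u$ is a positive integer and $w(x^+)\ge2f_x>2^m\cdot2f_u\ge2^m$.
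\end{example}

Weighted games that need exponential weights are classical~\cite{Mu71,Ha94}. What matters in Example~\ref{ex:weights} is that two games with polynomial weights describe one. We now use this to hide an instance of \SSI in the weights that any short representation must have.

Let $I=(a_1,\dots,a_m;b_1,b_2)$ be an instance of \SSI with $A=\sum_ia_i<2b_1$, and let $K=m+2$. Take variables $u$, $\theta$ and $Y=\{y_0,\dots,y_m\}$. Build a system, of size polynomial in that of $I$, that expresses
\begin{equation}\label{eq:system}
\begin{gathered}
 (Ka_i-1)f_u<f_{y_i}<(Ka_i+1)f_u\qquad(1\le i\le m),\\
 \big(K(2b_1-A)-1\big)f_u<f_{y_0}<\big(K(2b_2-A)+1\big)f_u,\\
 f_\theta>(K-1)f_u .
\end{gathered}
\end{equation}
All multipliers here are at least $2$. Call a solution \emph{wide} if $|f\cdot s|>2f_\theta$ for all $s\in\{\pm1\}^Y$.

\begin{lemma}\label{lem:wide}
The system has a wide solution iff $I$ is a yes instance.
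\end{lemma}
\begin{proof}
By symmetry it suffices to consider vectors $s$ with $s_{y_0}=-1$. These correspond to the sets $J=\{i\ge1:s_{y_i}=+1\}$. For an integer $b\in[b_1,b_2]$, define $f^{(b)}$ on $Y$ by $f^{(b)}_{y_0}=K(2b-A)$ and $f^{(b)}_{y_i}=Ka_i$ for $i\ge1$. Then
\[
 f^{(b)}\cdot s=2K\Big(\sum_{i\in J}a_i-b\Big).
\]
If $b$ is not a subset sum, then $f^{(b)}$ together with $f_u=1$ and $f_\theta=K-\frac12$ extends to a wide solution.

Now let $I$ be a no instance, and let $f$ be any solution, scaled so that $f_u=1$. There is an integer $b\in[b_1,b_2]$ with $|f_{y_0}-K(2b-A)|\le K$. As $b$ is a subset sum, $f^{(b)}\cdot s=0$ for some $s$. Then $|f\cdot s|\le K+m=2(K-1)<2f_\theta$, so $f$ is not wide.
\end{proof}

Fix $k\ge2$ and apply Lemma~\ref{lem:local} to this system. The set $V$ consists of the elements of all the resulting variables, those of $k$ further variables $\sigma_1,\dots,\sigma_k$ called \emph{flags}, and three elements $z_1,z_2,z_3$. A flag $\sigma_j$ is \emph{raised} in $S$ if $\sigma_j^+\subseteq S$. With $R=6k$, define addresses in $\mathbb Z^{2(R+1)}$ by
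\[
 \mu(v)=\begin{cases}(\pi(v),0)&\text{if }v\in Y,\\ (0,\pi(v))&\text{otherwise,}\end{cases}
 \qquad\quad \lambda(z_1)=\lambda(z_2)=\lambda(z_3)=3\mu(Y).
\]
There are three kinds of tests.
\begin{enumerate}
\item[(T1)] A Boolean test on the flags. It accepts iff exactly one flag is raised.
\item[(T2)] For each $\varphi\in\Phi$, with variable set $G$, a Boolean test on $G\cup\{\sigma_1\}$. It accepts iff $\sigma_1$ is raised and $\varphi$ is true.
\item[(T3)] A test with target $6\mu(Y)+3\mu(G_0)$, where $G_0=\{\theta\}\cup\{\sigma_j:3\le j\le k\}$. It accepts iff no flag is raised and exactly one of $z_1,z_2,z_3$ is present.
\end{enumerate}

Let us determine the domains. A test of kind (T1) or (T2) has at most $2k$ variables, of which at most one lies in $Y$. So the first coordinate of its target is at most $3$, while that of $\lambda(z_i)$ is $3(m+1)>3$. Hence no $z_i$ occurs in its domain, and~\eqref{eq:newton}, applied to both halves of the address, shows that the test is indeed Boolean.

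Let $E$ be the set of all elements of the variables in $Y$, so that $\lambda(E)=6\mu(Y)$. By~\eqref{eq:newton} for the second half of the address, the domain of (T3) consists of the sets $S(s)\cup Z\cup T$ with $s\in\{\pm1\}^{G_0}$, $Z\subseteq\{z_1,z_2,z_3\}$ and $T\subseteq E$ for which one of the following holds:
\begin{equation}\label{eq:domain}
 |Z|=0,\ T=E;\qquad |Z|=1,\ \lambda(T)=3\mu(Y);\qquad |Z|=2,\ T=\emptyset.
\end{equation}
The domains of different tests differ, hence so do their targets. Let $\Gamma(I,k)$ be the game of this scheme.

\begin{lemma}\label{lem:red}
Let $k\ge2$ be fixed. The game $\Gamma(I,k)$ is complete and has dimension $2$. Its codimension is $k$ if $I$ is a yes instance, and $k+1$ otherwise. Representations of it as an intersection of two \WMG{}s and as a union of $k+1$ \WMG{}s, written in unary, can be computed from $I$ in polynomial time.
\end{lemma}
\begin{proof}
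Only $z_1,z_2,z_3$ share an address, and all tests are symmetric in them. So the game is complete by Lemma~\ref{lem:scheme}(c). Since $k$ is fixed, $n$ and $H$ are polynomial in the size of $I$. Extend $\alpha$ and $\beta$ by zero to the flags, and let $C=1+\hat\alpha(V)+\hat\beta(V)$.

\smallskip
\emph{An intersection of two games.} Let $\kappa$ equal $4$ on each $(\sigma_j,3)$, $1$ on each $z_i$, and $0$ elsewhere. Every accepted family has the form
\[
 P_g=\{S\in D_g:\ \kappa(S)=\gamma,\ \hat\alpha(S)\ge t,\ \hat\beta(S)\ge t'\}
\]
with integers $0\le t,t'<C$. For (T1) take $\gamma=4$ and $t=t'=0$. For (T3) take $\gamma=1$ and $t=t'=0$. For (T2) take $\gamma=4$; by Lemma~\ref{lem:local}(b), one of $t,t'$ can be chosen to express $\varphi$, and the other is $0$. As $\hat\alpha(S)$ and $\hat\beta(S)$ lie in $[0,C)$, the three conditions are equivalent to
\[
 (C\kappa+\hat\alpha)(S)\ge C\gamma+t\qquad\text{and}\qquad(-C\kappa+\hat\beta)(S)\ge-C\gamma+t'.
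\]
So two integer vectors with polynomial entries enclose the scheme.

\smallskip
\emph{A union of $k+1$ games.} Let $\rho_j$ equal $1$ on $(\sigma_j,3)$, $-1$ on $(\sigma_i,3)$ for $i\ne j$, and $0$ elsewhere. Let $\zeta_i$ equal $1$ on $z_i$, $-1$ on the other two of $z_1,z_2,z_3$, and $0$ elsewhere. Consider the $k+1$ vectors
\[
 C(\rho_1+\zeta_1)+\hat\alpha,\qquad C(\rho_1+\zeta_2)+\hat\beta,\qquad C(\rho_2+\zeta_3),\qquad C\rho_j\quad(3\le j\le k).
\]
In (T1), a vector involving $\rho_j$, with threshold $C$, cuts out the set in which only $\sigma_j$ is raised. In (T2), the accepted family is the cut of the first vector with threshold $C+t$, or of the second with threshold $C+t'$. In (T3), both $\rho_1(S)$ and $\rho_2(S)$ equal minus the number of raised flags. So for $i=1,2,3$ the $i$th vector, with threshold $C$, cuts out the accepted sets that contain $z_i$. Taking all other cuts empty, these vectors cover the scheme. The construction in Lemma~\ref{lem:scheme}(b) now gives both unary representations in polynomial time.

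\smallskip
\emph{At least $k$ games are needed, and $k$ suffice only for yes instances.} Suppose that at most $k$ vectors cover the scheme. Recall that the cuts used in a cover contain no rejected set.

In (T1), every flip turns an accepted set into a rejected one. Consider a vector whose cut contains the set in which only $\sigma_j$ is raised. By the flip rule, its slope is positive at $\sigma_j$ and negative at all other flags. Hence there are exactly $k$ vectors $w^1,\dots,w^k$, and we may number them so that the slope $f^j$ of $w^j$ has this sign pattern. In particular, the codimension is at least $k\ge2$. So the game is not weighted, and its dimension is $2$.

In (T2), $\sigma_1$ is raised in every accepted set, and flipping it gives a rejected set. By the flip rule, the cuts of $w^2,\dots,w^k$ are empty. So the accepted family is a $w^1$-cut, and $f^1$ realizes $\varphi$. By Lemma~\ref{lem:local}(c), $f^1$ is a solution of the system. We show that it is wide.

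In (T3), raising $\sigma_j$ with $j\ge3$ turns every accepted set into a rejected one. So the cuts of $w^3,\dots,w^k$ are empty. Let $t_1,t_2$ be the thresholds of $w^1,w^2$ in this test, and put $F^\pm=\theta^\pm\cup\bigcup_{j\ge3}\sigma_j^-$. Under each of $w^1,w^2$, at most one of $z_1,z_2,z_3$ is strictly heavier than both others. Choose $z\in\{z_1,z_2,z_3\}$ that has this property under neither vector.

Let $j\in\{1,2\}$ and $F\in\{F^+,F^-\}$. There is another element $z'\in\{z_1,z_2,z_3\}$ with $w^j(z')\ge w^j(z)$. By~\eqref{eq:domain}, both $F\cup\{z,z'\}$ and $F\cup E$ are rejected sets of (T3). Averaging their weights gives
\begin{equation}\label{eq:avg}
 w^j(F)+w^j(z)+\tfrac12w^j(E)<t_j .
\end{equation}
For $s\in\{\pm1\}^Y$, the set $X_s=F^-\cup\{z\}\cup S(s)$ is accepted, and by~\eqref{eq:slope},
\[
 w^j(X_s)=w^j(F^-)+w^j(z)+\tfrac12w^j(E)+f^j\cdot s .
\]
If $X_s$ lies in the cut of $w^2$, then~\eqref{eq:avg} with $F=F^-$ gives $f^2\cdot s>0$. This cannot hold for both $s$ and $-s$, so $X_s$ or $X_{-s}$ lies in the cut of $w^1$. Now~\eqref{eq:avg} with $F=F^+$ gives
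\[
 |f^1\cdot s|>w^1(F^+)-w^1(F^-)=2f^1_\theta .
\]
Thus $f^1$ is wide, and $I$ is a yes instance by Lemma~\ref{lem:wide}.

\smallskip
\emph{For yes instances, $k$ games suffice.} Take a wide solution, extend it to a positive vector $f$ that realizes $\Phi$, and let $f$ be zero on the flags. Put $W=\hat f(E)$. Let $w$ agree with $\hat f$, except that $w(z_i)=W/2$ for $i=1,2,3$. Note that $w\ge0$. Choose $M>w(V)$ and set
\[
 w^1=w+M\rho_1,\qquad w^2=-w+M\rho_2,\qquad w^j=\rho_j\quad(3\le j\le k).
\]
In (T1), the set in which only $\sigma_j$ is raised forms a $w^j$-cut. In (T2), the accepted family is a $w^1$-cut, because $f$ realizes $\varphi$ and $M>w(V)$.

Consider a set $X$ in the domain of (T3) with no raised flag. Its $\theta$-part has weight $0$ or $2f_\theta$ under $w$. If $X$ is rejected, then~\eqref{eq:domain} gives $w(X)\in\{W,W+2f_\theta\}$. If $X$ is accepted, let $T=X\cap E$, and define $s\in\{\pm1\}^Y$ by $s_v=+1$ iff $(v,3)\in T$. Then $w(T)=W/2+f\cdot s$, even when $T$ is not of the form $S(s)$. So
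\[
 w(X)\in\{W+f\cdot s,\ W+f\cdot s+2f_\theta\}.
\]
Since $|f\cdot s|>2f_\theta$, this weight lies outside the interval $[W,W+2f_\theta]$. Finally, a set $X$ of the domain with a raised flag has $w^1(X)<0$ and $w^2(X)\le-M<-W$. Hence the accepted family of (T3) is the union of the two cuts
\[
 \{X:w^1(X)>W+2f_\theta\}\qquad\text{and}\qquad\{X:w^2(X)>-W\}.
\]
So $w^1,\dots,w^k$ cover the scheme, and the codimension is $k$.
\end{proof}

The main result follows from Lemmas~\ref{lem:dual}, \ref{lem:ssi} and~\ref{lem:red}.

\begin{proposition}\label{prop:main}
For all fixed $d_1,d_2\ge2$, the problem $\Codim(d_1,d_2)$ is $\Sigma_2^p$-complete, and so is $\Dim(d_1,d_2)$ if $d_2<d_1$. This holds for binary and for unary input. For every fixed $\varepsilon>0$, it remains true for complete games whose given weights are at most $n^\varepsilon$.
\end{proposition}
\begin{proof}
Every \WMG has an integer representation with $O(n\log n)$ bits per number~\cite{Mu71}. So one can guess $d_2$ such representations and check all coalitions, which proves membership in $\Sigma_2^p$.

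For hardness take $k=d_2$. Lemma~\ref{lem:red} reduces \SSI to $\Codim(2,k)$ with unary input. By Lemma~\ref{lem:dual}, the dual of $\Gamma(I,k)$ is a complete game, given in unary as an intersection of $k+1$ \WMG{}s, and its dimension is at most $k$ iff $I$ is a yes instance. This reduces \SSI to $\Dim(k+1,k)$. For larger $d_1$, repeat one of the given games. Finally, adding players of weight zero changes neither dimension, codimension nor completeness, and polynomially many of them bring the weights below $n^\varepsilon$.
\end{proof}

In particular, it is $\Sigma_2^p$-complete to decide whether the intersection of two \WMG{}s written in unary is a union of two \WMG{}s. None of the problems in Proposition~\ref{prop:main} has a pseudo-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$. The last proposition shows that, under standard complexity assumptions, neither the condition $d_2\ge2$ nor the bound $n^\varepsilon$ can be improved.

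\begin{proposition}\label{prop:one}
Let $d_1\ge2$ be fixed.
\begin{enumerate}
\item[(a)] Deciding whether the intersection of $d_1$ \WMG{}s is weighted is in P for unary input and is coNP-complete for binary input.
\item[(b)] Let $\omega(n)=n^{o(1)}$ be a nondecreasing function with positive integer values. Restricted to weights at most $\omega(n)$, neither $\Dim(d_1,d_2)$ nor $\Codim(d_1,d_2)$ is NP-hard under many-one reductions, unless $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The game is weighted iff there are real $q$ and $w\ge0$ with $w(S)\ge q$ for all winning $S$ and $w(S)\le q-1$ for all losing $S$. For unary input, the $d_1$-tuple of the given weights of a coalition takes only polynomially many values. For rational $w$, dynamic programming over the players finds a $w$-lightest and a $w$-heaviest coalition for each tuple. This yields a violated inequality if there is one, so the ellipsoid method~\cite{GLS88} decides feasibility in polynomial time.

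For binary input, Helly's theorem shows that infeasibility is certified by $n+2$ of the inequalities, so the problem is in coNP. It is coNP-hard because the reduction in~\cite{KMOS16} maps an instance of Subset Sum to an intersection of two \WMG{}s that is weighted iff the instance has no solution.

(b) Sort the players by their tuples of weights, which does not change the answer. A sorted instance is determined by its quotas and the number of players with each tuple. So there are at most
\[
 (n+1)^{(\omega(n)+1)^{d_1}}\big(n\,\omega(n)\big)^{d_1}=2^{n^{o(1)}}
\]
sorted instances with at most $n$ players, and in particular of length at most $n$. Buhrman and Hitchcock~\cite{BH08} proved that, unless $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$, every NP-hard set contains at least $2^{n^\delta}$ strings of length $n$ for some $\delta>0$ and infinitely many $n$. Hence, under this assumption, the set of sorted yes instances is not NP-hard.
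\end{proof}

\section{Future work}

Our reduction separates codimension $k$ from $k+1$. We do not know whether, for an intersection of two games written in unary, it is $\Sigma_2^p$-hard to tell codimension $2$ from an arbitrarily large constant. Proposition~\ref{prop:one}(b) suggests looking for a polynomial algorithm when $d_1$, $d_2$ and the given weights are all bounded by constants. Finally, Example~\ref{ex:weights} forces weights $2^{\Omega(n)}$, whereas general weighted games can need $2^{\Theta(n\log n)}$~\cite{Ha94}. It would be interesting to know whether an intersection of two games with polynomial weights can reach the larger bound.

\end{document}
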